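# The first-order complexity of linearly constrained quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, the worst-case number of matrix–vector products needed to find an approximate stationary point of a nonconvex quadratic program in high dimension. The feasible set is any known polytope in the unit simplex of $\mathbb R^n$, the Hessian has entries in $[-1,1]$, and accuracy is measured by the Frank–Wolfe gap. A deterministic method based on the scaling of replicator dynamics reaches gap $\epsilon$ with $O((\epsilon^{-1}\log n)^{7/5})$ products. Conversely, on a suitable polytope of dimension polynomial in $1/\epsilon$, even randomized methods need $\epsilon^{-7/5}$ products, up to logarithmic factors. For objectives that are concave on the feasible set, the optimal exponent is $2/5$. Only products with the Hessian are counted.

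**Keywords** Nonconvex quadratic programming · Replicator dynamics · First-order method · Oracle complexity · Randomized lower bound

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 65K05

## 1 Introduction

Our subject is the quadratic program

$$f^*=\max_{x\in\Lambda} f(x),\qquad f(x)=\tfrac12x^\top Qx,\qquad \Lambda=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $n\ge2$, $\Lambda\neq\emptyset$, and $Q$ is symmetric but possibly indefinite. With $e$ the vector of ones, we assume throughout that

$$e^\top x=1\quad\forall x\in\Lambda,\qquad |Q_{ij}|\le1\quad\forall i,j.\tag{2}$$

Any quadratic program with a bounded feasible set takes this form after adding slack variables, absorbing the linear term into $Q$, and rescaling. Thus (2) fixes the unit in which accuracy is measured. We write $M[u]=u^\top Mu$ and $L=1+\log n$. The Euclidean norm is $\|\cdot\|$, and maxima of vectors are componentwise.

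A point $x\in\Lambda$ is *$\epsilon$-stationary* if

$$\operatorname{gap}(x)=\max_{z\in\Lambda}\nabla f(x)^\top(z-x)\le\epsilon .$$

By linear programming duality, this says that the KKT conditions hold with complementarity gap at most $\epsilon$. Problems of the form (1), (2) include standard and multi-standard quadratic programs [1] and the Gromov–Wasserstein problem over a transportation polytope [16]. In large instances $Q$ is often available only as an operator, and each gradient costs one product with it.

Tseng, Bomze and Schachinger [18] carried replicator dynamics (RD) from the simplex to general linear constraints. Their method searches along

$$X^{2\gamma}\big[I-A^\top(AX^{2\gamma}A^\top)^{-1}AX^{2\gamma}\big]\nabla f(x),\qquad X=\operatorname{Diag}(x),\tag{3}$$

which gives RD for $\gamma=\frac12$ and first-order affine scaling for $\gamma=1$. For quadratic $f$ they proved sublinear rates, with constants depending on the instance and the starting point. They suggested that slow convergence might be the cost of using first-order iterations [18, Sect. 5]. We ask what that cost is in the worst case: how many products with $Q$ does the best method need?

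The best nearly dimension-free bound that we know in the literature is $O(\epsilon^{-2})$, for the Frank–Wolfe method [10]. If all of $Q$ is read, which takes $n$ products, Ye's interior-point method [20] runs in time polynomial in $n$ and nearly linear in $1/\epsilon$. Computing an exact KKT point is CLS-complete [7]. For unconstrained problems with Lipschitz Hessian, acceleration gives the exponent $7/4$ [3, 11].

More is known under convexity. If $f$ is concave on $\Lambda$, Nesterov's method [14] finds an $\epsilon$-optimal point with $O(\sqrt{L/\epsilon})$ products. On the $\ell_1$ ball, $O(\epsilon^{-1/3})$ products suffice for a semidefinite Hessian of bounded spectral norm [12, 15]. For zero-sum matrix games the optimal exponent is $2/3$, by the method of Karmarkar, O'Carroll and Sidford [8] and the lower bounds in [9, 19].

We will show that the optimal exponent for (1), (2) is $7/5$. Theorem 1 gives a deterministic method that uses $O((L/\epsilon)^{7/5})$ products for every $A$ and $b$, without nondegeneracy assumptions or condition numbers. Theorem 2 gives a polytope of polynomial dimension on which no randomized method does better, apart from logarithmic factors. The same theorems give the optimal exponent $2/5$ when $f$ is concave on $\Lambda$.

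The upper bound combines two ideas. First, we keep the iterates increasing in the order of the cone generated by $\Lambda$. The difference of two iterates is then a multiple of a feasible point. Either some such point improves $f$, or the iterates can be averaged as if $f$ were concave. This is a conic counterpart of the "convex until proven guilty" principle of [3].

Second, the RD scaling gives $X^{1/2}QX^{1/2}$ Frobenius norm at most one, so a model of $Q$ can be learned from failed steps. That idea is taken from [8]. We apply it with a scaling vector that only grows and has bounded sum, so that one model serves for many steps.

The lower bound hides bits in the determinants of random orthogonal matrices. The feasible set forces a method to recover these bits in about $1/\epsilon$ successive rounds.

## 2 Properties of scaled steps

Let $\mathcal C=\{tx\mid t\ge0,\ x\in\Lambda\}$, a closed convex cone. For $w>0$ and $p,q\ge0$ in $\mathbb R^n$, put

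$$D_w(q,p)=\sum_j\int_{p_j}^{q_j}\frac{q_j-t}{\max\{t,w_j\}}\,dt .$$

This is the Bregman distance of a separable function that is quadratic below $w$ and entropic above $w$.

**Lemma 1**

(a) *$D_w(q,p)$ is nonincreasing in $w$. If $w'=\max\{w,q\}$, then $D_{w'}(0,q)+\frac12e^\top w'=D_w(0,q)+\frac12e^\top w$.*

(b) *$D_{e/n}(z,0)\le L$ for all $z\in\Lambda$.*

(c) *Let $p\le w$ and $\nu_j(q)=(q_j-p_j)^2/\max\{q_j,w_j\}$. Then $e^\top\nu(q)\le2D_w(q,p)$ and $\max\{q,w\}\le2w+4\nu(q)$.*

(d) *For $p\in\mathcal C$, $g\in\mathbb R^n$ and $\alpha\ge0$, the function $\alpha g^\top q+D_w(q,p)$ has a unique minimizer $p(\alpha)$ over $q\in\mathcal C$. It is continuous in $\alpha$, with $p(0)=p$, and*

$$\alpha g^\top(p(\alpha)-z)\le D_w(z,p)-D_w(z,p(\alpha))-D_w(p(\alpha),p)\qquad\forall z\in\mathcal C.\tag{4}$$

*Proof* (a) Monotonicity is clear. If $q_j>w_j$, coordinate $j$ contributes $q_j$ to each side of the identity. The other coordinates do not change.

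(b) The $j$th integral is at most $z_j\int_0^1dt/\max\{t,1/n\}=z_jL$.

(c) The denominator in the $j$th integral is at most $\max\{q_j,w_j\}$, which gives the first inequality. If $q_j>2w_j$, then $q_j-p_j\ge q_j/2$ and $\nu_j(q)\ge q_j/4$. This gives the second.

(d) The function $D_w(\cdot,p)$ is continuously differentiable, strictly convex and superlinear. This gives existence, uniqueness and continuity. Inequality (4) is the optimality condition, rewritten with the three-point identity [6]. □

Suppose $0<p\le w$. The Hessian of $D_w(\cdot,p)$ at $p$ is then $\operatorname{Diag}(w)^{-1}$. Hence $p'(0)$ is the direction (3) for the gradient $-g$ and the equations of $\mathcal C$, with $\gamma=\frac12$ and $X=\operatorname{Diag}(w)$. Below, $w$ will be the running maximum of $p$.

A *model* is a symmetric matrix $\hat Q$ with entries in $[-1,1]$, and its error is $E=\hat Q-Q$. For $\omega>0$ put

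$$\Phi=\sum_{i,j}\omega_i\omega_jE_{ij}^2,\qquad \|u\|_\omega^2=\sum_j u_j^2/\omega_j .$$

The next lemma is the update of [8], followed by symmetrization and clipping.

**Lemma 2** *Given $\omega$, nonzero vectors $u,v$, and the number $v^\top Eu$, one can compute a model for which $\Phi$ is smaller by at least $(v^\top Eu)^2/(\|u\|_\omega^2\|v\|_\omega^2)$.*

*Proof* In the inner product associated with $\Phi$, the matrix $Z_{ij}=v_iu_j/(\omega_i\omega_j)$ satisfies $\langle E,Z\rangle=v^\top Eu$ and $\langle Z,Z\rangle=\|u\|_\omega^2\|v\|_\omega^2$. Subtracting $\langle E,Z\rangle Z/\langle Z,Z\rangle$ from $\hat Q$ gives the stated decrease. Taking the symmetric part and clipping the entries to $[-1,1]$ cannot increase $\Phi$. □

## 3 Step rules

The method runs in stages. A stage receives $x\in\Lambda$ and $\rho\in(0,1]$, and uses the constants

$$T=\lceil8\rho^{-2/5}\rceil,\qquad \bar\alpha=\frac1{3\rho T},\qquad \eta=\frac1{T\lceil300/(\rho T)\rceil}\le\frac\rho{300}.$$

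Let $M=Q[x]\,ee^\top-Q$ and $\hat M=Q[x]\,ee^\top-\hat Q$, so that $M-\hat M=E$. The entries of $M$ and $E$ lie in $[-2,2]$. For $z,z'\in\Lambda$,

$$M[z]=2\big(f(x)-f(z)\big),\qquad \nabla f(z)^\top(z'-z)=M[z]-z'^\top Mz.\tag{5}$$

The stage maintains a position $y\in\mathcal C$ and a momentum $p\in\mathcal C$. Initially $y=x$, $p=0$, $w=e/n$, $\hat Q=0$, and an auxiliary vector $\mu$ is zero. To *return* a nonzero $z\in\mathcal C$ means to end the stage with output $z/e^\top z$. Each iteration begins at Step 1.

**Step 1 (trial move).** Compute $Mp$ and let $\mathcal P=\{q\in\mathcal C\mid D_w(q,p)\le1/T\}$. Start with $\sigma=0$ and $d=0$. For the current $(\sigma,d)$, write $u=d-\sigma p$ and define the predicted slope

$$\pi(q)=q^\top My+\sigma q^\top Mp+u^\top Mp+(q-p)^\top\hat Mu .$$

While $\sigma<1/T$ and some $q\in\mathcal P$ has $\pi(q)<-\rho$, replace $(\sigma,d)$ by $(\sigma+\eta,\ d+\eta q)$. This loop needs no product with $Q$.

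**Step 2 (test).** Compute $Md$, which determines $Eu$. If

$$|(q-p)^\top Eu|\le\rho/2\qquad\forall q\in\mathcal P,\tag{6}$$

go to Step 3. Otherwise let $q$ violate (6). Then $\sigma>0$, and $q'=d/\sigma$ lies in $\mathcal P$ by convexity. Add $4\nu(q)+4\nu(q')$ to $\mu$. Update the model by Lemma 2, with $\omega=2w+\mu$ and the vectors $q'-p$ and $q-p$. Begin a new iteration.

**Step 3 (move).** Replace $y$ by $y+d$. If the values $\sigma$ of all moves made in this stage sum to at least $1$, return $y$. Otherwise, begin a new iteration if $\sigma=1/T$, and go to Step 4 if $\sigma<1/T$.

**Step 4 (momentum).** With $g=My$, let $\alpha$ be the largest number in $[0,\bar\alpha]$ such that $p(\alpha)\in\mathcal P$. Record $(\alpha,y)$. Replace $p$ by $p(\alpha)$ and then $w$ by $\max\{w,p\}$. Call the step *full* if $\alpha=\bar\alpha$. After the $T$th full step go to Step 5. Otherwise begin a new iteration.

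**Step 5 (output).** Let $(\alpha_i,y^i)$ be the recorded pairs, in order. If $M[y^j-y^i]\le-\rho$ for some $i<j$, return $y^j-y^i$. Otherwise return $\bar y=\sum_i\alpha_iy^i/\sum_i\alpha_i$ and mark the output as *final*.

The method takes $\rho=\epsilon/(5L)$ and starts from any $x^0\in\Lambda$. It passes the output of each stage to the next until an output is final.

## 4 Global complexity

**Lemma 3** *A stage uses at most $8T+1$ products with $Q$. A final output is $5L\rho$-stationary. Any other output $x'$ satisfies $f(x')\ge f(x)+\rho/100$.*

*Proof* Expanding $d=\sigma p+u$ gives

$$\pi(q)=q^\top M(y+d)-(q-p)^\top Eu.\tag{7}$$

*Momentum steps.* When Step 4 is reached, the loop in Step 1 has ended with $\pi\ge-\rho$ on $\mathcal P$. By (6) and (7), the vector $g$ in Step 4 satisfies

$$g^\top q\ge-\tfrac32\rho\qquad\forall q\in\mathcal P.\tag{8}$$

Let $V=D_w(0,p)+\frac12e^\top w$. By (4) with $z=0$, Lemma 1(a) and (8), Step 4 changes $V$ by at most

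$$\tfrac32\rho\bar\alpha-D_w(p(\alpha),p)=\frac1{2T}-D_w(p(\alpha),p).$$

If the step is not full, then $D_w(p(\alpha),p)=1/T$ by continuity, and $V$ falls by at least $1/(2T)$. Initially $V=\frac12$, and always $V\ge\frac12e^\top w\ge\frac12$. Since at most $T$ steps are full, Step 4 is performed at most $2T$ times. Also $V\le1$ throughout. With $p\le w$, Lemma 1(c) and $T\ge8$, this yields

$$e^\top w\le2,\qquad \|q\|_1\le5,\qquad\|q-p\|_1\le7\qquad\forall q\in\mathcal P.\tag{9}$$

*Model updates.* Suppose there are $T$ updates, and consider the stage up to the last of them. The vector $\omega=2w+\mu$ never decreases. Each update adds at most $16/T$ to $e^\top\mu$, so $e^\top\omega\le20$. Since $E_{ij}^2\le4$, the initial value of $\Phi$ and all its increases due to changes of $\omega$ total at most $4\cdot20^2=1600$.

At an update, Lemma 1(c) bounds both $\|q-p\|_\omega^2$ and $\|q'-p\|_\omega^2$ by $2/T$. Moreover,

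$$|(q-p)^\top E(q'-p)|>\frac{\rho}{2\sigma}\ge\frac{\rho T}2 .$$

By Lemma 2, the $T$ updates reduce $\Phi$ by more than $\rho^2T^5/16\ge2048$. This contradicts $\Phi\ge0$, so there are fewer than $T$ updates.

At most $T$ iterations end in Step 3. Hence there are at most $4T$ iterations, each with two products. One more product gives $Qx$.

*Moves.* By (7) and (9), one pass through the loop in Step 1 changes $M[y+d]-E[u]$ by

$$2\eta\pi(q)+\eta^2\big(M[q]-E[q-p]\big)\le-2\eta\rho+148\eta^2\le-\tfrac32\eta\rho .$$

If (6) holds and $\sigma>0$, taking $q=d/\sigma$ in (6) gives $E[u]\le\sigma\rho/2$. Thus every move satisfies $M[y+d]\le M[y]-\sigma\rho$. Since $M[x]=0$, we have $M[y]\le0$ throughout, and $M[y]\le-\rho$ if $y$ is returned in Step 3.

The values $\sigma$ of the moves sum to at most $9/8$, so $1\le e^\top y\le7$ by (9). Each move lies in $\mathcal C$, and therefore so does $y^j-y^i$ for $i<j$. An output that is not final thus comes from some $z\in\mathcal C$ with $M[z]\le-\rho$ and $e^\top z\le7$. By (5), it improves $f$ by at least $\rho/98$.

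*Final output.* In this case, for $i<j$,

$$2(y^i)^\top My^j=M[y^i]+M[y^j]-M[y^j-y^i]\le\rho ,$$

and hence $M[\bar y]\le\rho/2$. Let $p^i$ be the momentum produced by the $i$th execution of Step 4, and let $z\in\Lambda$. Summing (4) and using Lemma 1(a), (b), we get

$$\sum_i\alpha_i(p^i-z)^\top My^i\le L .$$

Since $\sum_i\alpha_i\ge T\bar\alpha=1/(3\rho)$, this and (8) give $z^\top M\bar y\ge-\frac32\rho-3L\rho$. As $e^\top\bar y\ge1$, both bounds remain valid for $\bar y/e^\top\bar y$. By (5), its gap is at most $2\rho+3L\rho\le5L\rho$. □

**Theorem 1** *Assume (2). Let $0<\epsilon\le1$, $x^0\in\Lambda$ and $\Delta=f^*-f(x^0)$. The following hold with absolute implied constants.*

(a) *The method finds an $\epsilon$-stationary point with*

$$O\big((1+\Delta L/\epsilon)(L/\epsilon)^{2/5}\big)$$

*products with $Q$. Since $\Delta\le1$, this is $O((L/\epsilon)^{7/5})$.*

(b) *If $f$ is concave on $\Lambda$, a restarted version finds an $\epsilon$-stationary, and hence $\epsilon$-optimal, point with $O(L^{7/5}\epsilon^{-2/5})$ products.*

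*Proof* (a) By Lemma 3 there are at most $1+100\Delta/\rho$ stages, each with $O(\rho^{-2/5})$ products.

(b) Concavity gives $f^*-f(x)\le\operatorname{gap}(x)$. Run the method with accuracies $\epsilon_i=2^{-i}$, $i=0,1,\dots$, until $\epsilon_i\le\epsilon$, starting each run at the previous output. Run $i$ has $\Delta\le2\epsilon_i$, so it uses $O(L(L/\epsilon_i)^{2/5})$ products. Sum over $i$. □

The proof applies to any nonempty compact convex subset of the simplex. All products are taken with vectors in $\mathcal C$, so gradients at feasible points suffice. The remaining work consists of model updates and convex programs with known data. We do not claim that it is cheap in practice.

## 5 Polytopes with hidden stationary points

We now construct hard instances. As in [4], concave subproblems are placed between the links of a nonconvex chain. Here the objective must stay quadratic, so the chain is built into the feasible set.

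Let $\ell\ge3$ be odd, and let $C_0\ge2$ be a constant. Call an $\ell\times\ell$ orthogonal matrix $O$, with $\delta=\det O$, *good* if

(i) some $z$ satisfies $Oz=\delta z$, $z_1=1$ and $\|z\|\le C_0\sqrt\ell$;

(ii) $\|(I+\delta O)z\|^2\ge z_1^2/(C_0\ell)$ for all $z\in\mathbb R^\ell$;

(iii) $|O_{ij}|\le C_0\sqrt{\log\ell/\ell}$ for all $i,j$.

Fix an integer $K\ge1$, and call the elements of $\{\pm1\}^K$ *labels*. The following lemma is proved in Appendix A.

**Lemma 4** *There is an absolute constant $C_0$ with the following properties.*

(a) *A Haar-distributed orthogonal matrix is good with probability at least $3/4$.*

(b) *Let $O_1,\dots,O_K$ be independent Haar matrices, each conditioned to be good. Suppose a randomized procedure accesses each $O_k$ only through at most $\ell-1$ adaptive products with $O_k$ or $O_k^\top$. If it outputs a nonnegative function $\varphi$ on the labels with sum at most $1$, then*

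$$\mathbb E\,\varphi(\det O_1,\dots,\det O_K)\le(2/3)^K.$$

Our building blocks, called *modules*, have a public part and a random secret.

The public part is a polytope $\Gamma\ni0$ together with positive weights $\beta_i$ on its coordinates. The coordinates form an ordered list of *groups*, and each group consists of $2^K$ *slots* indexed by the labels. Each slot of the first group contains one *entry* coordinate. Each slot of the last group is a single *exit* coordinate. On $\Gamma$, the entry coordinates are nonnegative with sum at most $1$, and so are the exit coordinates.

The secret selects one *active* slot in each group and a quadratic form $F$ in the coordinates of the active slots. We write $\operatorname{in}(\xi)$ and $\operatorname{out}(\xi)$ for the active entry and exit coordinates of $\xi$.

A module has *parameters* $(U,\kappa,R)$, where $0<\kappa\le1\le U$, if the following hold for every secret.

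- **(M1)** $F\le U$ on $\Gamma$.
- **(M2)** Some $\xi^*\in\Gamma$ has $\operatorname{in}(\xi^*)=\operatorname{out}(\xi^*)=1$ and $\nabla F(\xi)^\top\xi^*\ge0$ for all $\xi\in\Gamma$.
- **(M3)** If $\xi\in\Gamma$, $\operatorname{in}(\xi)\ge\frac12$ and $\operatorname{out}(\xi)\le\frac14$, then some $\xi'\in\Gamma$ has $\operatorname{in}(\xi')\ge\operatorname{in}(\xi)$, $\operatorname{out}(\xi')\ge\operatorname{out}(\xi)$ and $\nabla F(\xi)^\top(\xi'-\xi)\ge\kappa$.
- **(M4)** $|\partial_i\partial_jF|\le\beta_i\beta_j$ for all $i,j$, and $\sum_i\beta_i|\xi_i|\le R$ on $\Gamma$.

The basic module is a *lock*, which has two groups. A slot of the first group contains an entry coordinate and vectors $z^{k,\tau},\tilde z^{k,\tau}\in\mathbb R^\ell$ for $1\le k\le K$ and $\tau=\pm1$. The second group consists of the exit coordinates.

Let $H$ be a fixed orthogonal matrix with $|H_{ij}|\le\sqrt{2/\ell}$, for example the discrete Hartley transform. For labels $s,s'$, define $\Gamma_{s,s'}$ as follows. Entry $s$ and exit $s'$ equal $1$. In slot $s$ of the first group, for each $k$ and $\tau=s'_k$,

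$$z_1^{k,\tau}=1,\qquad\tilde z^{k,\tau}=Hz^{k,\tau},\qquad\|z^{k,\tau}\|_1+\|\tilde z^{k,\tau}\|_1\le2C_0\ell .$$

All other coordinates vanish. Let $\Gamma$ be the convex hull of $0$ and all the sets $\Gamma_{s,s'}$.

The secret consists of a uniformly random active slot in the first group and, independently, matrices $O_1,\dots,O_K$ as in Lemma 4(b). The active exit has label $(\delta_k)_k=(\det O_k)_k$. In the coordinates of the active slot, put

$$F=-16C_0K\ell\sum_{k,\tau}\Big((\tilde z^{k,\tau})^\top Hz^{k,\tau}-\tau\,(z^{k,\tau})^\top O_kz^{k,\tau}\Big).\tag{10}$$

The vectors $\tilde z$ serve only to express $\|z\|^2$ with small coefficients.

**Lemma 5** *With suitable weights, a lock has parameters $(1,1,R_0)$, where $R_0^2=O(K^3\ell^{5/2}\sqrt{\log\ell})$. Its form $F$ is concave on $\Gamma$.*

*Proof* On the linear span of $\Gamma$ we have $\tilde z=Hz$, and so

$$F=-8C_0K\ell\sum_{k,\tau}\|(I-\tau O_k)z^{k,\tau}\|^2 .$$

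This gives concavity and (M1). Choose $\xi^*$ in the set $\Gamma_{s,s'}$ belonging to the two active labels, with $z^{k,\delta_k}$ given by (i). Every square vanishes at $\xi^*$, so $\nabla F(\xi)^\top\xi^*=0$ on $\Gamma$. This gives (M2).

Write a point $\xi$ as in (M3) as a convex combination of $0$ and points of the sets $\Gamma_{s,s'}$. Weight at least $\frac14$ falls on pairs with $s$ active and $s'$ inactive. Hence $\sum_kz_1^{k,-\delta_k}\ge\frac14$ in the active slot. By (ii) and the Cauchy–Schwarz inequality, $-F(\xi)\ge\frac12$. Thus $\nabla F(\xi)^\top(\xi^*-\xi)=-2F(\xi)\ge1$, which proves (M3).

By (iii), the second derivatives of (10) are $O(K\sqrt{\ell\log\ell})$. Also $\|\xi\|_1=O(K\ell)$ on $\Gamma$. Equal weights therefore give (M4). □

Next we connect $B$ independent copies of a module *in series*. The new list of groups is

$$v^0,\ \xi^1,\ v^1,\ \dots,\ \xi^B,\ v^B,$$

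where $\xi^j$ stands for the groups of copy $j$. Each $v^j$ is a new group with one coordinate per slot and an independent, uniformly random active slot. A point belongs to the new polytope $\Gamma^+$ if there are $m_1,\dots,m_{B+1}\ge0$ with sum $1$ such that

$$\xi^j\in m_j\Gamma\quad(1\le j\le B),\qquad v^j\ge0,\quad e^\top v^j\le m_{j+1}+\dots+m_{B+1}\quad(0\le j\le B).$$

Let $r_j$ be the active coordinate of $v^j$, so that $r_0$ and $r_B$ are the new active entry and exit. Let $F_j$ be the form of copy $j$, and put $a_j=\operatorname{in}(\xi^j)$ and $o_j=\operatorname{out}(\xi^j)$. Define

$$F^+=\sum_{j=1}^B\Big(F_j(\xi^j)+c_1r_{j-1}a_j+c_2(o_jr_j+r_j^2)\Big),\qquad c_1=40U,\quad c_2=40000U .$$

**Lemma 6** *If the module has parameters $(U,\kappa,R)$, then with suitable weights the series has parameters*

$$\big(10^5BU,\ \ \kappa/4,\ \ R+1200B\sqrt U\big).$$

*Proof* On $\Gamma^+$ we have $0\le a_j,o_j\le m_j$, $r_j+o_j\le1$ and $\sum_jF_j(\xi^j)\le U$. Hence $F^+\le U+c_1+c_2(B+1)$, which gives (M1).

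For (M4), give the new coordinates weight $\sqrt{2c_2}$, and add $\sqrt{2c_2}$ to the weights of all entry and exit coordinates of the copies. The weighted norm is then at most $R+(B+3)\sqrt{2c_2}$.

Fix $\xi\in\Gamma^+$ and write $g=\nabla F^+(\xi)$. Its components along the $r_j$ are

$$g_0=c_1a_1,\qquad g_j=c_1a_{j+1}+c_2(o_j+2r_j)\quad(1\le j\le B),$$

where $a_{B+1}=0$. Let $\xi^*$ have all $r_j=1$ and all other coordinates zero. Then $g^\top\xi^*=\sum_jg_j\ge0$, which gives (M2).

For (M3), suppose $r_0\ge\frac12$ and $r_B\le\frac14$. Put $\Sigma=\sum_{j=1}^B(1-r_j)(r_j+o_j)$. We use $g^\top\xi=2F^+(\xi)$ and the identity

$$o+2r-2or-2r^2=(1-r)(r+o)+r(1-r-o)$$

to obtain

$$g^\top(\xi^*-\xi)\ge c_2\Sigma-82U.\tag{11}$$

If $\Sigma\ge1/400$, we can take $\xi'=\xi^*$.

Assume now that $\Sigma<1/400$. Let $h$ be the largest index in $\{1,\dots,B\}$ with $r_{h-1}\ge\frac12$. Then $r_j<\frac12$ for $j\ge h$. For $h\ge2$ we also have $\sum_{j<h}a_j\le1-r_{h-1}$. Consequently

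$$\sum_{j\ge h}(r_j+o_j)\le2\Sigma,\qquad\sum_{j<h}a_j\le2\Sigma.\tag{12}$$

*Case 1: $a_h>\frac12$.* Then $m_h>\frac12$. The point $\xi^h/m_h\in\Gamma$ has active entry at least $\frac12$ and active exit at most $4\Sigma<\frac14$. Apply (M3) to it, and replace $\xi^h$ by $m_h$ times the resulting point. Neither $a_h$ nor $o_h$ decreases, and $r_0,r_B$ do not change. The directional derivative of $F^+$ is at least $m_h^2\kappa\ge\kappa/4$.

*Case 2: $a_h\le\frac12$.* Let $\xi''\in\Gamma^+$ have $r_j=1$ for $j<h$, the point from (M2) in copy $h$, and zeros elsewhere. Its part in copy $h$ contributes at least $c_1r_{h-1}$ to $g^\top\xi''$. Therefore

$$g^\top(\xi''-\xi)\ge c_1r_{h-1}+\sum_{j<h}(1-r_j)g_j-\sum_{j\ge h}r_jg_j-\sum_{j=1}^B\big(2F_j(\xi^j)+c_1r_{j-1}a_j+c_2r_jo_j\big).$$

For $1\le j<h$ we have $(1-r_j)g_j\ge c_2r_jo_j$. So the right-hand side is at least

$$c_1r_{h-1}(1-a_h)-2U-c_1\sum_{j<h}a_j-2c_1\sum_{j\ge h}r_j-2c_2\sum_{j\ge h}r_j(r_j+o_j).$$

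By (12), this is at least $c_1/4-2U-6c_1\Sigma-8c_2\Sigma^2\ge5U$.

Take $\xi'=(1-r_B)\xi''+r_B\xi^*$, which has active entry $1$ and active exit $r_B$. Since $r_B\le1/200$, inequality (11) gives

$$g^\top(\xi'-\xi)\ge5U(1-r_B)-82Ur_B\ge U\ge\kappa/4 .\qquad\square$$

## 6 A lower bound for randomized methods

A *method with budget $N$* knows $\Lambda$, multiplies $Q$ by at most $N$ adaptively chosen vectors of $\mathbb R^n$, and outputs a point of $\Lambda$. It may use randomness and unlimited computation. It *solves* a class of matrices if, for each $Q$ in the class, its output is $\epsilon$-stationary with probability at least $\frac12$.

**Theorem 2** *There is an absolute constant $C$ such that the following hold for all sufficiently small $\epsilon>0$, with $\lambda=\log(1/\epsilon)$.*

(a) *Let $\epsilon\lambda^C\le\Delta\le1$. There are $n\le\epsilon^{-C}$, a polytope $\Lambda$ as in (1), (2), and $x^0\in\Lambda$ with the following property. Any method that solves the class of all $Q$ satisfying (2) and $f^*-f(x^0)\le\Delta$ has budget at least $\lambda^{-C}\Delta\,\epsilon^{-7/5}$.*

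(b) *There are $n\le\epsilon^{-C}$ and a polytope $\Lambda$ as in (1), (2) with the following property. Any method that solves the class of all $Q$ satisfying (2), with $f$ concave on $\Lambda$, has budget at least $\lambda^{-C}\epsilon^{-2/5}$.*

*Proof* (a) We construct a random $Q$ that lies in the class with probability $1-o(1)$, and on which every deterministic method with a small budget succeeds with probability $o(1)$. Averaging over the randomness of a method then gives the claim.

*The module.* Let $c$ be a large absolute constant, and take $C$ larger still. Put $K=\lceil40\lambda\rceil$, and let $\ell$ be the largest odd integer not exceeding $\epsilon^{-2/5}\lambda^{-c}$. Put

$$P_0=\frac{\Delta}{\epsilon\lambda^c}\ge4,\qquad J=\lceil\log_2\log_2P_0\rceil,\qquad B_i=\big\lceil P_0^{2^{-i}}\big\rceil\quad(1\le i\le J).$$

Start with a lock and apply Lemma 6 with $B_1,\dots,B_J$ in turn. The resulting module $(\Gamma,F)$ contains $P=\prod_iB_i$ locks, and $P_0/2\le P\le2^JP_0$.

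After $i$ rounds the first parameter satisfies $U_i\le(2\cdot10^5)^iP_0^{1-2^{-i}}$. Hence $B_i^2U_{i-1}\le4(2\cdot10^5)^{i-1}P_0$. Since $2^J\le3\lambda$, the final parameters satisfy

$$U\le\lambda^{O(1)}P_0,\qquad1/\kappa\le\lambda^{O(1)},\qquad R^2\le\lambda^{O(1)}(\ell^{5/2}+P_0),$$

with exponents independent of $c$. We can therefore fix $c$ so that

$$2\epsilon R^2/\kappa\le\tfrac18,\qquad2\epsilon U/\kappa\le\Delta/2 .\tag{13}$$

The number $n_0$ of active coordinates is $O(PK\ell)$, so $n_0\le\epsilon^{-2}$.

*The objective.* Fix the active label of the first group, make it public, and restrict $\Gamma$ to $\operatorname{in}(\xi)=1$. The point $\xi'$ in (M3) respects this restriction. In the coordinates $\zeta_i=\beta_i\xi_i/R$, the restricted polytope $\Gamma'$ lies in the unit $\ell_1$ ball. Let $S$ be the Hessian of $2\epsilon F/\kappa$ in these coordinates. By (M4) and (13), $|S_{ij}|\le\frac18$. Put

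$$\hat S=S+\epsilon^2G,$$

where $G$ is symmetric and independent of the secret, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

The dimension is $\epsilon^{-O(1)}$, so with probability $1-o(1)$ all entries of $\epsilon^2G$ have modulus at most $\epsilon/4$. On this event the objective $\frac12\hat S[\zeta]$ has three properties.

- All entries of $\hat S$ have modulus at most $\frac14$.
- The point with $\operatorname{in}(\xi)=1$ and all other coordinates zero is within $\Delta$ of optimal. This follows from (M1) and (13), since $F=0$ there.
- Every point of $\Gamma'$ with $\operatorname{out}(\xi)\le\frac14$ has gap at least $2\epsilon-\epsilon/2>\epsilon$, by (M3).

*Standard form.* The polytope of a lock is a projection of a polytope with $O(4^KK\ell)$ inequalities. To see this, use a weight and a scaled copy of the variables for each pair $(s,s')$, with auxiliary variables for absolute values. A series connection multiplies the number of inequalities by $B$ and adds $O(2^KB)$.

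Passing to slack variables, we can thus write $\Gamma'$ as an affine image $\zeta(t)$ of a polytope $\{t\ge0\mid A't=b'\}$ with $\epsilon^{-O(1)}$ variables, scaled so that $e^\top t\le\frac12$. Let

$$\Lambda=\big\{(x^+,x^-,t)\ge0\ \big|\ A't=b',\ \ 2(x^+-x^-)=\zeta(t),\ \ e^\top x^++e^\top x^-+e^\top t=1\big\}$$

and $f=\frac12\hat S[2(x^+-x^-)]$. The map $x\mapsto2(x^+-x^-)$ sends $\Lambda$ onto $\Gamma'$ and preserves values and gaps. Let $x^0$ be a preimage of the point in the second property. On the event above, (2) holds. One product with $\hat S$ simulates a product with $Q$.

Let $N_0=\lfloor(\ell-1)/4\rfloor$ and $N=PN_0\le\epsilon^{-2}$. It remains to show that a deterministic method making $N$ products with $\hat S$ outputs a point with $\operatorname{out}(\xi)>\frac14$ with probability $o(1)$.

*Hiding the later locks.* Cut the list of groups between the two groups of each lock. This gives $P+1$ segments. Segment $k\le P$ ends with the first group of lock $k$, and segment $k+1$ begins with the exit group of that lock. No term of $F$ involves two segments. Hence

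$$S=S_1+\dots+S_{P+1},$$

where $S_k$ is supported on the active coordinates of segment $k$.

We may assume that the query vectors $u_1,\dots,u_N$ are orthonormal. Let $\Pi_i$ be the projection orthogonal to $u_1,\dots,u_{i-1}$. By symmetry of $\hat S$, the product $\hat Su_i$ is determined by the earlier answers and $\Pi_i\hat Su_i$, so we regard the latter as the answer. Given the secret and the past, the compression of $G$ to the range of $\Pi_i$ is again a Gaussian matrix of the same kind, by orthogonal invariance (see [17]). The answer therefore has conditional law

$$N\big(\Pi_iSu_i,\ \epsilon^4(\Pi_i+u_iu_i^\top)\big).\tag{14}$$

Divide the queries into $P$ consecutive batches of size $N_0$. Define an *ideal experiment* by replacing $S$ in (14) with $S_1+\dots+S_k$ during batch $k$.

Consider this experiment up to the end of batch $k$. Let $s$ be the active label of a group in a segment after the $k$th. Let $\varphi$ be a nonnegative function on labels, with sum at most $1$, computed from the answers. We claim that

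$$\mathbb E\,\varphi(s)\le(2/3)^K.\tag{15}$$

If the group is not the exit group of a lock, then $s$ is uniform and independent of the answers. Otherwise it is the exit group of lock $k$ or of a later lock. The matrices of that lock have been accessed only through at most $N_0$ products with the Hessian of (10). Each such product takes four products with each orthogonal matrix or its transpose. All other secrets and the noise are independent of these matrices, so Lemma 4(b) applies. This proves (15).

For $u_i$ in batch $k$, apply (15) to each later group, with $\varphi(s)$ the squared norm of $u_i$ on slot $s$. There are at most $n_0$ groups, and $S_{k+1}+\dots+S_{P+1}$ has spectral norm at most $n_0$. So in the ideal experiment

$$\mathbb E\,\|(S_{k+1}+\dots+S_{P+1})u_i\|^2\le n_0^3(2/3)^K .$$

Compare the joint laws of the secret and the answers in the two experiments. By (14) and the chain rule, the relative entropy of the ideal law with respect to the true law is at most

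$$\frac{Nn_0^3(2/3)^K}{2\epsilon^4}\le\epsilon^4 ,$$

since $(2/3)^K\le\epsilon^{16}$. By Pinsker's inequality, their total variation distance is $o(1)$.

Finally, apply (15) to the exit coordinates of the output. In the ideal experiment, $\operatorname{out}(\xi)>\frac14$ has probability at most $4(2/3)^K$. Its probability in the true experiment is therefore $o(1)$. Since $N\ge\lambda^{-C}\Delta\epsilon^{-7/5}$, part (a) follows.

(b) Use a single lock, with the same $K$ and $\ell$, and take $\hat S=S$. The first inequality in (13) holds, and we pass to standard form as before. By Lemma 5, $f$ is concave on $\Lambda$, and every $\epsilon$-stationary point has $\operatorname{out}(\xi)>\frac14$. By Lemma 4(b), a method with budget $N_0$ outputs such a point with probability at most $4(2/3)^K$. □

On these polytopes $L=O(\lambda)$, so the bounds of Theorems 1 and 2 differ only by a power of $\log(1/\epsilon)$. In the range of Theorem 2(a), this includes the dependence on $\Delta$. Randomization therefore does not improve the worst-case exponent. Theorem 2 concerns the worst feasible set, and a particular polytope may allow faster methods. It is also consistent with the rates in [18], which describe a fixed instance as the number of iterations tends to infinity.

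## Appendix A

We prove Lemma 4. Part (b) is analogous to the argument of [2] for Wishart matrices, in which the unexplored part of the matrix is again random.

(a) Since $\ell$ is odd, $\Theta=\delta O$ is Haar distributed on $SO(\ell)$. It suffices to show that each of (i)–(iii) fails with probability at most $1/12$ when $C_0$ is large.

The first coordinate of a uniform unit vector in $\mathbb R^\ell$ has density at most $\sqrt\ell$, and its modulus exceeds $t$ with probability at most $2\exp(-\ell t^2/2)$. The fixed space of $\Theta$ is almost surely a line, which is uniformly distributed. The density bound thus gives (i). The tail bound and a union bound give (iii).

For (ii), note that $|z_1|\le Y^{1/2}\|(I+\Theta)z\|$, where $Y$ is the squared norm of the first row of $(I+\Theta)^{-1}$. The eigenvalues of $\Theta$ are $1$ and $\exp(\pm\mathrm i\theta_j)$, with $\theta_j\in[0,\pi]$ and $1\le j\le(\ell-1)/2$. The expected counting measure of the $\theta_j$ has density

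$$\frac2\pi\sum_{k=0}^{(\ell-3)/2}\sin^2\big((k+\tfrac12)\theta\big)\le\frac\ell\pi\qquad(0\le\theta\le\pi);$$

see [13, Chap. 3]. By invariance under conjugation, the conditional expectation of $Y$ given the eigenvalues is

$$\frac1\ell\Big(\frac14+\sum_j\frac1{2\cos^2(\theta_j/2)}\Big)\le\frac1\ell\Big(\frac14+\sum_j\frac{\pi^2}{2(\pi-\theta_j)^2}\Big).$$

The event that $\pi-\theta_j<1/(8\ell)$ for some $j$ has probability at most $1/(8\pi)<1/24$. Integrating the density bound shows that the expectation of $Y$ over the complementary event is at most $1/(4\ell)+4\pi\ell$. Markov's inequality now gives $Y\le C_0\ell$ with probability at least $11/12$, for $C_0$ large.

(b) First let the $O_k$ be independent Haar matrices, without conditioning. A uniformly random isometry, conditioned on the image or preimage of one vector, is uniformly random between the orthogonal complements. By induction on the products, the matrices remain independent given all that the procedure has seen. Each $O_k$ is known on a subspace $V_k$ of dimension at most $\ell-1$, and is a uniformly random isometry from $V_k^\perp$ onto $(O_kV_k)^\perp$.

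Since $V_k^\perp\ne\{0\}$, we can compose $O_k$ with a reflection that fixes $V_k$ pointwise. This preserves the conditional law and reverses the determinant. The vector of determinants is therefore conditionally uniform, and the expectation in (b) is at most $2^{-K}$. By (a), conditioning all $K$ matrices to be good multiplies the expectation of a nonnegative quantity by at most $(4/3)^K$. □
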